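\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\Rh}{\hat{R}}

\begin{document}
\title{Short Proofs of Dissipation Inequalities for Nonlinear $H_\infty$ Filtering on $SO(3)$ using Vector Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $H_\infty$ attitude filter of Aslam and Haydar is revisited. Their derivation establishes a dissipation inequality for angular errors below $\pi/2$, using a matrix Riccati equation and a minimizing gain which depends on the true error. A short proof of this result is given, with the same storage function, Riccati equation and bound $\gamma$. The triangle inequality and Pythagoras' theorem replace the trigonometric expansion of the Hamilton--Jacobi inequality. The filter which those authors implement uses an approximation of the minimizing gain, and an example shows that it can violate the bound $\gamma$. The guarantee is then recovered, by an equally short argument, for an implementable filter with the same innovation term and a nondecreasing scalar Riccati gain. For constant reference directions and initial errors of at most $\pi/2$, this filter attains every bound $\gamma$ that an estimator of the given form can attain on an infinite horizon.
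\end{abstract}

\section{Introduction}

A worst-case attitude filter is required to keep the energy of the estimation error below a fixed multiple $\gamma^2$ of the energy of the disturbances. The usual certificate for such a bound is a storage function satisfying a dissipation inequality \cite{schaft}. Markley, Berman and Shaked took this approach with quaternions \cite{markley}, and Haydar and Lovera took it on the unit circle \cite{haydar}. An invariant extended $H_\infty$ filter on Lie groups is proposed in \cite{lavoie}.

A related line of work concerns the complementary filters of Mahony, Hamel and Pflimlin \cite{mahony}, which are analyzed using trace functions on $SO(3)$. Berkane and Tayebi \cite{berkane} study their robustness, and obtain an attenuation level with respect to gyro noise for a variant with a state-dependent gain.

The subject of this paper is the result of Aslam and Haydar \cite{aslam}, which treats gyro and vector measurement errors together. It asserts that a filter on $SO(3)$, with the innovation term of the Multiplicative Extended Kalman Filter (MEKF) and a Riccati-type gain, respects the bound $\gamma$ for angular errors below $\pi/2$. Two gains occur in their argument. The dissipation inequality is verified for a \emph{minimizing gain} \cite[(24)]{aslam}, which, as the authors point out, depends on the unknown attitude. The final filter \cite[(34)]{aslam} uses its small-error limit. The distinction affects what is true, and we prove the following.
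\begin{enumerate}
\item For the minimizing gain, the result holds at full strength and has a short proof (Theorem~\ref{thm:main}). We keep the storage function and the completion of squares of \cite{aslam,markley}. The axis-angle computations \cite[(25), (30)--(33)]{aslam}, which make up the core of the original proof, are replaced by two norm inequalities valid at every angle.
\item For the final filter of \cite{aslam}, the assertion is false in general (Proposition~\ref{prop:counter}), so this literal reading admits no proof. Its dissipation inequality holds up to a fourth-order remainder (Remark~\ref{rem:remainder}).
\item An implementable filter with the MEKF innovation term and the asserted guarantee does exist: it suffices to use a nondecreasing scalar Riccati gain (Theorem~\ref{thm:scalar}). For constant reference directions, no $\gamma$ attainable on an infinite horizon is lost by this choice (Proposition~\ref{prop:lower}), and only the initial error has to be at most $\pi/2$.
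\end{enumerate}

Section~\ref{sec:problem} states the problem and computes the error kinematics. Section~\ref{sec:derivation} proves the two theorems. Section~\ref{sec:cases} proves the two propositions by means of explicit test cases, on which the theorems do not depend. No result from the cited works is assumed.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $A\succeq B$ when $A-B$ is positive semidefinite. For $x\in\mathbb{R}^3$, the skew-symmetric matrix $x^\times$ is defined by $x^\times y=x\times y$. It satisfies $\|x^\times\|=\|x\|$, $\tr[x^\times y^\times]=-2x^\top y$, and
\begin{equation}
x^\times A+A^\top x^\times=\bigl((\tr[A]I-A)x\bigr)^\times,\qquad A\in\mathbb{R}^{3\times3}.\label{eq:identity}
\end{equation}
Indeed, both sides of \eqref{eq:identity} are linear in $A$, and both equal $(b\times(x\times a))^\times$ when $A=ab^\top$.

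\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{aslam}. The attitude $R(t)\in SO(3)$ and the measurements $y_i$ obey
\begin{equation}
\dot R=R(\omega+g\delta)^\times,\qquad y_i=R^\top r_i+k_i\varepsilon_i,\quad i=1,\dots,p.\label{eq:system}
\end{equation}
Here $\omega$ is the gyro reading, the $r_i$ are known constant directions, and $g$ and $k_i>0$ are weights. The disturbances are $\delta\in\mathbb{R}^3$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)\in\mathbb{R}^{3p}$. All inputs are piecewise continuous.

Given an estimate $\Rh\in SO(3)$, put
\[
\hat y_i=\Rh^\top r_i,\qquad d_i=k_i^{-1}(R^\top r_i-\hat y_i),\qquad C_i=k_i^{-1}\hat y_i^\times,
\]
and stack the last two into $d\in\mathbb{R}^{3p}$ and $C\in\mathbb{R}^{3p\times3}$. The vector $d+\varepsilon$ consists of the measured residuals $k_i^{-1}(y_i-\hat y_i)$. The estimators under study have the form
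\begin{equation}
\dot{\Rh}=\Rh(\omega+u)^\times,\qquad u=L(d+\varepsilon),\label{eq:estimator}
\end{equation}
with a gain $L\in\mathbb{R}^{3\times3p}$ which may vary along the trajectory. In the notation of \cite{aslam}, $L=G_qK^{1/2}$ and $C=K^{-1/2}H$. The choice $L=PC^\top$ gives the MEKF form
\begin{equation}
\dot{\Rh}=\Rh\Bigl(\omega-P\sum_i k_i^{-2}\,\hat y_i\times y_i\Bigr)^\times.\label{eq:mekf}
\end{equation}

Let the error $\Rt=\Rh^\top R$ have unit axis $e$ and angle $\theta\in[0,\pi]$. The penalty variable is $z=e\sin\theta$, so that
\begin{equation}
\Rt=I+z^\times+(1-\cos\theta)e^\times e^\times,\qquad \Rt-\Rt^\top=2z^\times.\label{eq:rodrigues}
\end{equation}
For a given $\gamma>0$, the goal is the energy bound
\begin{equation}
\int_0^t\|z\|^2d\tau\le\gamma^2\|z(0)\|^2+\gamma^2\int_0^t\bigl(\|\delta\|^2+\|\varepsilon\|^2\bigr)d\tau.\label{eq:energy}
\end{equation}
It follows by integration whenever a storage function $V\ge0$ satisfies $V(0)\le\gamma^2\|z(0)\|^2$ and the dissipation inequality
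\begin{equation}
\dot V\le\gamma^2\bigl(\|\delta\|^2+\|\varepsilon\|^2\bigr)-\|z\|^2.\label{eq:dissipation}
\end{equation}

From \eqref{eq:system} and \eqref{eq:estimator}, the error evolves according to
\begin{equation}
\dot{\Rt}=\Rt(\omega+g\delta)^\times-(\omega+u)^\times\Rt.\label{eq:Rdot}
\end{equation}
With $E=\tr[\Rt]I-\Rt^\top$, the identity \eqref{eq:identity} reads
\begin{equation}
(Ex)^\times=\Rt x^\times+x^\times\Rt^\top,\qquad (E^\top x)^\times=x^\times\Rt+\Rt^\top x^\times.\label{eq:E}
\end{equation}
Subtracting from \eqref{eq:Rdot} its transpose therefore gives $2\dot z=E(\omega+g\delta)-E^\top(\omega+u)$. Since $E-E^\top=2z^\times$, we obtain
\begin{equation}
2\dot z=-2\omega^\times z+gE\delta-E^\top u.\label{eq:zdot}
\end{equation}

\section{Filter Derivation}\label{sec:derivation}

Let $P(t)$ be symmetric and positive definite. We take the storage function of \cite{aslam} and introduce two abbreviations:
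\begin{equation}
V=\gamma^2z^\top P^{-1}z,\qquad \xi=P^{-1}z,\qquad w=\tfrac12L^\top E\xi.\label{eq:storage}
\end{equation}
By \eqref{eq:zdot},
\begin{equation}
\gamma^{-2}\dot V=-\xi^\top\dot P\xi-2\xi^\top\omega^\times z+g\xi^\top E\delta-2w^\top\varepsilon-2w^\top d.\label{eq:Vdot}
\end{equation}

\subsection{Worst-case Disturbances}

As $\Rt$ is orthogonal, the triangle inequality applied to \eqref{eq:E} gives $\|Ex\|\le2\|x\|$. Hence the disturbance terms in \eqref{eq:Vdot} satisfy
\begin{equation}
g\xi^\top E\delta-2w^\top\varepsilon\le g^2\|\xi\|^2+\|\delta\|^2+\|w\|^2+\|\varepsilon\|^2.\label{eq:worst}
\end{equation}

\subsection{Filter Gain}

Since $R^\top r_i=\Rt^\top\hat y_i$, formula \eqref{eq:rodrigues} gives
\begin{equation}
k_id_i=\hat y_i\times z+(1-\cos\theta)\,e\times(e\times\hat y_i).\label{eq:split}
\end{equation}
The first summand is $k_iC_iz$ and is parallel to $e\times\hat y_i$. The second is perpendicular to $e\times\hat y_i$. Thus $d-Cz$ is orthogonal to $Cz$, and so
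\begin{equation}
(Cz)^\top d=\|Cz\|^2\le\|d\|^2.\label{eq:pythagoras}
\end{equation}
The remaining terms which involve the gain are therefore bounded as follows:
\begin{equation}
\|w\|^2-2w^\top d=\|w-d\|^2-\|d\|^2\le\|w-d\|^2-\|Cz\|^2.\label{eq:square}
\end{equation}
We call a gain \emph{minimizing} if $w=d$. This is exactly the condition \cite[(24)]{aslam}.

\subsection{Gain Update Equation}

The gain update equation of \cite{aslam} is $\dot P=F(P)$, where
\begin{equation}
F(P)=P\omega^\times-\omega^\times P-PC^\top CP+g^2I+\gamma^{-2}P^2.\label{eq:riccati}
\end{equation}
Its quadratic form cancels the terms collected above, which yields the main result.

\begin{thm}\label{thm:main}
Consider \eqref{eq:system}--\eqref{eq:estimator} on an interval $[0,T)$, $T\le\infty$, on which $P$ is positive definite and $\dot P=F(P)$, or more generally $\dot P\succeq F(P)$.
\begin{enumerate}
\item[(a)] For every gain, every estimation error and all disturbances,
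\begin{equation}
\dot V\le\gamma^2\bigl(\|\delta\|^2+\|\varepsilon\|^2\bigr)-\|z\|^2+\gamma^2\|w-d\|^2.\label{eq:master}
\end{equation}
In particular, a minimizing gain satisfies the dissipation inequality \eqref{eq:dissipation}. If it is used throughout and $P(0)\succeq I$, the energy bound \eqref{eq:energy} holds for $t<T$.
\item[(b)] For $\theta<\pi/2$, a minimizing gain exists. It can be chosen to depend smoothly on $(\Rt,\Rh,P)$ and to equal $PC^\top$ at $\Rt=I$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $P\xi=z$, the hypothesis gives
\[
\xi^\top\dot P\xi\ge-2\xi^\top\omega^\times z-\|Cz\|^2+g^2\|\xi\|^2+\gamma^{-2}\|z\|^2.
\]
Inserting this, \eqref{eq:worst} and \eqref{eq:square} in \eqref{eq:Vdot} gives \eqref{eq:master}. If $P(0)\succeq I$, then $V(0)\le\gamma^2\|z(0)\|^2$.

(b) For $\theta<\pi/2$, the matrix $I+\Rt$ is invertible. So is $E$, because $\tr[\Rt]=1+2\cos\theta>\|\Rt^\top\|$. Let $L$ have the blocks
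\[
L_i=4(E^\top)^{-1}PC_i^\top(I+\Rt^\top)^{-1}.
\]
Then $(I+\Rt)w_i=2C_iz=k_i^{-1}(\Rt^\top-\Rt)\hat y_i=(I+\Rt)d_i$, so $w=d$. At $\Rt=I$ we have $E=2I$ and $L_i=PC_i^\top$.
\end{proof}

\begin{rem}
Neither geometric fact used above is new. The bound $\|E\|\le2$ is familiar in geometric attitude control \cite{lee}, and the equality in \eqref{eq:pythagoras} can also be read off from \cite[Lemma 1]{berkane}. The simplification is that they suffice: there is no need to compute $EE^\top$ or $\|d\|^2$, or to examine the sign of a quartic term in $e$.
\end{rem}

\begin{rem}\label{rem:remainder}
The final filter of \cite{aslam} is \eqref{eq:mekf} with $\dot P=F(P)$. For this filter, $w-Cz=\frac12CP(E-2I)P^{-1}z$. From \eqref{eq:E} we get $\|E-2I\|\le2\|\Rt-I\|\le2\theta$, and from \eqref{eq:split} we get $\|d-Cz\|=(1-\cos\theta)\|Ce\|$. Hence it satisfies \eqref{eq:master} with
\[
\|w-d\|^2\le\|C\|^2\bigl(\|P\|\,\|P^{-1}\|+\tfrac12\bigr)^2\theta^4.
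\]
Section~\ref{sec:caseB} shows that this remainder cannot be dropped. A fourth-order gap also appears in minimum-energy filtering on the circle \cite{coote}.
\end{rem}

\subsection{An Implementable Filter}

We now obtain \eqref{eq:dissipation} without a remainder and without access to the true error. We use the filter \eqref{eq:mekf} with $P=\kappa(t)I$, which is a complementary filter \cite{mahony} with a time-varying gain. The storage function is a scalar instance of the chordal one suggested for future work in \cite[Remark 4]{aslam}. Let $\Psi=\tr[I-\Rt]=2(1-\cos\theta)$. Taking the trace of \eqref{eq:Rdot}, and using $\|z\|=\sin\theta$, we have
\begin{equation}
\dot\Psi=2z^\top(g\delta-u),\qquad \|z\|^2=\tfrac12(1+\cos\theta)\Psi\le\Psi.\label{eq:Psi}
\end{equation}
Let $\mu$ be the least eigenvalue of
\[
M=\sum_ik_i^{-2}\bigl(\|r_i\|^2I-r_ir_i^\top\bigr).
\]
Since $C^\top C=\Rh^\top M\Rh$, we have $\|Cz\|^2\ge\mu\|z\|^2$. The gain update equation is the scalar counterpart of \eqref{eq:riccati}, with the gain prevented from decreasing:
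\begin{equation}
\dot\kappa=\max\bigl\{0,\;g^2-(\mu-\gamma^{-2})\kappa^2\bigr\},\qquad\kappa(0)>0.\label{eq:scalar}
\end{equation}

\begin{thm}\label{thm:scalar}
As long as the solution of \eqref{eq:scalar} exists, the filter \eqref{eq:mekf} with $P=\kappa I$ satisfies \eqref{eq:dissipation} with $V=\gamma^2\Psi/\kappa$, for every estimation error and all disturbances. If $\kappa(0)\ge2$ and $\theta(0)\le\pi/2$, it also satisfies \eqref{eq:energy}. When $\gamma^2\mu\ge1$, the solution exists for all $t\ge0$.
\end{thm}

\begin{proof}
Here $u=\kappa C^\top(d+\varepsilon)$. By \eqref{eq:Psi}, \eqref{eq:pythagoras} and \eqref{eq:scalar},
\begin{align*}
\gamma^{-2}\dot V&=-\dot\kappa\kappa^{-2}\Psi+2g\kappa^{-1}z^\top\delta-2\|Cz\|^2-2(Cz)^\top\varepsilon\\
&\le(g^2-\dot\kappa)\kappa^{-2}\|z\|^2-\|Cz\|^2+\|\delta\|^2+\|\varepsilon\|^2\\
&\le-\gamma^{-2}\|z\|^2+\|\delta\|^2+\|\varepsilon\|^2.
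\end{align*}
The first inequality uses $\dot\kappa\ge0$, $\Psi\ge\|z\|^2$ and $2a^\top b\le\|a\|^2+\|b\|^2$. If $\theta(0)\le\pi/2$, then $\Psi(0)\le2\|z(0)\|^2$ by \eqref{eq:Psi}, so $\kappa(0)\ge2$ gives $V(0)\le\gamma^2\|z(0)\|^2$. Finally, $\gamma^2\mu\ge1$ implies $0\le\dot\kappa\le g^2$, which excludes a finite escape time.
\end{proof}

\begin{rem}
Suppose that $M=\mu I$ and $P(0)=\kappa(0)I$, with $(\mu-\gamma^{-2})\kappa(0)^2\le g^2$. The solution of $\dot P=F(P)$ is then scalar and nondecreasing, so it agrees with \eqref{eq:scalar}. In this case Theorem~\ref{thm:scalar} applies to the unmodified filter of \cite{aslam}.
\end{rem}

\section{Analytical Test Cases}\label{sec:cases}

Two explicit trajectories show the limits of these results. In both, $\omega=\delta=0$. Case A determines the attainable values of $\gamma$, and Case B concerns the final filter of \cite{aslam}.

\subsection{Case A}

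\begin{prop}\label{prop:lower}
If an estimator of the form \eqref{eq:estimator} satisfies \eqref{eq:energy} for all $t\ge0$ along every trajectory with $\theta<\pi/2$, then $\gamma^2\mu\ge1$.
\end{prop}

\begin{proof}
Let $e$ be a unit eigenvector of $M$ for $\mu$, and fix $\theta\in(0,\pi/2)$. Take $\Rh=I$, $R=\exp(\theta e^\times)$ and $\varepsilon=-d$. Then $u=0$, so this constant trajectory solves \eqref{eq:system}--\eqref{eq:estimator} whatever the gain. By \eqref{eq:split},
\[
\|\varepsilon\|^2=\bigl(\sin^2\theta+(1-\cos\theta)^2\bigr)\|Ce\|^2=\mu\Psi.
\]
Divide \eqref{eq:energy} by $t\Psi$ and let $t\to\infty$ to get $\frac12(1+\cos\theta)\le\gamma^2\mu$. Now let $\theta\to0$.
\end{proof}

Thus Theorem~\ref{thm:scalar} covers every $\gamma$ attainable on an infinite horizon, even by gains which depend on the true error. This parallels the $H_\infty$ optimality of the scalar-gain LMS algorithm, due to Hassibi, Sayed and Kailath \cite{hassibi}.

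\subsection{Case B}\label{sec:caseB}

\begin{prop}\label{prop:counter}
Let $0<\bar\theta<\pi/2$. There are data $r_i$, $k_i$, $g>0$ and $\gamma$ with $\gamma^2\mu>1$, a time $T$, and smooth disturbances on $[0,T]$ such that the filter \eqref{eq:mekf} with $\dot P=F(P)$, $P(0)=I$ and $\Rh(0)=R(0)$ has $\theta\le\bar\theta$ on $[0,T]$ and violates \eqref{eq:energy} at $t=T$. For these data, $P$ and $P^{-1}$ are bounded on $[0,\infty)$.
\end{prop}

\begin{proof}
Let $r_1,r_2,r_3$ be the standard basis and $k_i=\sqrt2$, so that $C^\top C=M=I$. For a parameter $\beta\in(0,1)$, set
\[
g=\beta,\qquad\gamma^{-2}=1-\beta,\qquad T=1/\beta.
\]
Along every trajectory, $P=\kappa I$ with $\dot\kappa=\beta^2-\beta\kappa^2$, so $\kappa$ decreases from $1$ towards $\sqrt\beta$. Its reciprocal $s=1/\kappa$ satisfies $\dot s=\beta-\beta^2s^2$, and hence $1\le s\le2$ on $[0,T]$.

Let $e=r_3$, $\phi(\tau)=\bar\theta\sin(\pi\tau)$ and $\theta(t)=\phi(\beta t)$. On $[0,T]$, define
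\[
R=I,\qquad\Rh=\exp(-\theta e^\times),\qquad\varepsilon=-(\sin\theta+s\dot\theta)\,Ce.
\]
We have $C^\top d=\frac12\sum_ir_i\times\hat y_i=e\sin\theta$, and so $u=\kappa C^\top(d+\varepsilon)=-\dot\theta e$. Thus $\Rh$ is indeed the trajectory of the filter. Its angular error is $\theta$, which vanishes at $0$ and at $T$.

We now use $\dot\Psi=2\dot\theta\sin\theta$, integrate by parts, and apply $\Psi-\sin^2\theta=(1-\cos\theta)^2$:
\begin{align*}
\int_0^T\bigl(\|\varepsilon\|^2-\gamma^{-2}\|z\|^2\bigr)dt
&=\int_0^T\bigl(s^2\dot\theta^2+s\dot\Psi+\beta\sin^2\theta\bigr)dt\\
&=\int_0^T\bigl(s^2(\dot\theta^2+\beta^2\Psi)-\beta(1-\cos\theta)^2\bigr)dt\\
&\le4\beta(\pi^2\bar\theta^2+2)-\int_0^1(1-\cos\phi)^2d\tau.
\end{align*}
The last integral is positive and independent of $\beta$, so the right-hand side is negative for small $\beta$. Since $z(0)=0$ and $\delta=0$, the bound \eqref{eq:energy} fails.
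\end{proof}

The failure belongs to the filter and cannot be repaired by another storage function. In this example, no $V\ge0$ which vanishes at zero error satisfies \eqref{eq:dissipation}.

\section{Conclusion}

The dissipation inequality which Aslam and Haydar derive for the minimizing gain follows from $\|E\|\le2$, $\|Cz\|\le\|d\|$ and a completion of squares. Passing to the small-error limit of that gain leaves a fourth-order remainder, which can break the bound $\gamma$. With a nondecreasing scalar gain and a trace storage function, there is no remainder at any angle. For constant reference directions and initial errors of at most $\pi/2$, the resulting implementable filter solves the infinite-horizon problem whenever an estimator of the form \eqref{eq:estimator} can do so, namely when $\gamma^2\mu\ge1$.

\begin{thebibliography}{10}

\bibitem{schaft}
A.~J. van der Schaft, ``$L_2$-gain analysis of nonlinear systems and nonlinear state-feedback $H_\infty$ control,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~6, pp.~770--784, 1992.

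\bibitem{markley}
F.~L. Markley, N.~Berman, and U.~Shaked, ``$H_\infty$-type filter for spacecraft attitude estimation,'' \emph{Spaceflight Dynamics 1993}, pp.~697--711, 1993.

\bibitem{haydar}
M.~F. Haydar and M.~Lovera, ``$H_\infty$ filtering on the unit circle,'' in \emph{Proc. 56th IEEE Conf. Decision and Control}, 2017, pp.~2422--2427.

\bibitem{lavoie}
M.-A. Lavoie, J.~Arsenault, and J.~R. Forbes, ``An invariant extended $H_\infty$ filter,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp.~7905--7910.

\bibitem{mahony}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Automatic Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{berkane}
S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{aslam}
F.~Aslam and M.~F. Haydar, ``Nonlinear $H_\infty$ filtering on the special orthogonal group $SO(3)$ using vector directions,'' arXiv:2201.08998, 2022.

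\bibitem{lee}
T.~Lee, M.~Leok, and N.~H. McClamroch, ``Control of complex maneuvers for a quadrotor UAV using geometric methods on $SE(3)$,'' arXiv:1003.2005, 2010.

\bibitem{coote}
P.~Coote, J.~Trumpf, R.~Mahony, and J.~C. Willems, ``Near-optimal deterministic filtering on the unit circle,'' in \emph{Proc. 48th IEEE Conf. Decision and Control}, 2009.

\bibitem{hassibi}
B.~Hassibi, A.~H. Sayed, and T.~Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Processing}, vol.~44, no.~2, pp.~267--280, 1996.

\end{thebibliography}
\end{document}
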